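# Generalized Linear Causal Networks with Unknown Families: Exact Identifiability and Polynomial-Time Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of learning a causal directed acyclic graph (DAG) whose conditional distributions are generalized linear models with canonical links, when the exponential family of every node is unknown. With two variables, the direction of an edge cannot be recovered in this model. We show that nodes with several parents supply the missing information. For variables with a continuous part, the joint law determines the sufficient statistics, and the linear predictors of the non-Gaussian multi-parent nodes, up to affine changes. This holds at every parameter value. We then characterize the coefficient matrices for which the DAG is determined, whatever the non-Gaussian families, up to an unavoidable choice of roots. They are exactly the matrices that avoid an explicit proportionality on four-cycles. A companion result covers counts. These results lead to a distributed algorithm for bounded variables on graphs of bounded degree. It recovers a graph on $p$ nodes, up to the choice of roots, in polynomial time from $O(\log p)$ observations. The guarantee is uniform over the unknown families, assumes neither faithfulness nor a likelihood gap, and allows as few as two observations per machine.

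## 1 Introduction

A causal DAG on variables $X_1,\dots,X_p$ gives the factorization

$$p(x_1,\dots,x_p)=\prod_{j=1}^p p(x_j\mid x_{\mathrm{PA}_j}), \tag{1}$$

where $\mathrm{PA}_j$ is the parent set of node $j$. Without further restrictions, observational data reveal at most a Markov equivalence class. Uniform guarantees for recovering that class usually rely on strong faithfulness, which fails on large sets of parameters (Uhler et al., 2013). Restricting the conditionals in (1) can remove both obstacles, as in linear models with non-Gaussian noise (Shimizu et al., 2006) or equal error variances (Peters and Bühlmann, 2014; Ghoshal and Honorio, 2018).

Ye, Amini and Zhou (2022) proposed generalized linear DAGs (GLDAGs), in which every conditional is a generalized linear model with a canonical link. They gave an identifiability result for continuous variables and a distributed learning method for fixed $p$. They left open the identifiability of more general GLDAGs and the case of diverging $p$, and their annealing search over orderings has no running-time guarantee. Their model also takes the family of each node as known. For Gaussian nodes this means known error variances, an assumption that does not survive a change of units.

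Most related work also specifies the families or their variance functions (Park and Raskutti, 2018; Bodik and Chavez-Demoulin, 2023). Mishra and Mitra (2026) orient edges between ordered-logit nodes and exponential-family nodes. Deng, Lee and Aragam (2026) obtain finite-sample bounds for global minimizers of a nonconvex GLDAG objective. They assume known families, a likelihood gap between orderings, and $n\gtrsim p^4$ up to logarithms.

The closest work is that of Song, Park and Park (2026), who allow unknown base measures. They identify the DAG when each canonical parameter is nonlinear in each parent, and they show that nonlinearity is necessary for two variables. GLDAGs, whose canonical parameters are linear, therefore fall outside their result. Reductions to identifiable pairs (Peters et al., 2014) do not apply either.

In this paper, we treat this linear case with all base measures and sufficient statistics unknown. A node with several parents leaves its log-partition function, evaluated along its linear predictor, in the joint log-density. Unless the node is Gaussian, other such terms cannot cancel this one. The reason is the functional equation behind the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973), which appears here for normalizing constants in place of characteristic functions. From this fact we obtain invariants valid at all parameter values (Theorem 1), a necessary and sufficient condition for identifiability (Theorem 2), and sufficient conditions for counts (Theorem 3).

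Our second contribution is a uniform learning guarantee (Theorem 4). Because the exceptional parameters are known exactly, the only separation condition needed, besides a minimum edge strength, is distance from them. To our knowledge, this is the first polynomial-time, logarithmic-sample guarantee for GLDAGs with unknown families.

The paper is organized as follows. Section 2 defines the model and states the identifiability results. Section 3 develops the algorithm, and Section 4 gives its guarantee. Section 5 discusses limitations. Proofs are in the supplementary material.

## 2 Generalized linear DAG models with unknown families

Let each $X_j$ take values in a measurable space. A *model* consists of a DAG $\mathcal G$, a matrix $B=(\beta_{ij})$ with $\beta_{ij}\ne0$ exactly when $i\to j$, $\sigma$-finite base measures $\nu_j$, and real statistics $T_j$ that are not $\nu_j$-a.e. constant. Its law is

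$$P(dx)=\prod_{j=1}^p \exp\{T_j(x_j)\eta_j-b_j(\eta_j)\}\,\nu_j(dx_j),\qquad \eta_j=\sum_i\beta_{ij}T_i(x_i), \tag{2}$$

where $b_j(\theta)=\log\int e^{\theta T_j}d\nu_j$ and $b_j(\eta_j)$ is assumed finite a.e. Intercepts are absorbed into $\nu_j$, and a source may have any nondegenerate law. A GLDAG with numerical variables is the case where $T_j(x)=x$ and $b_j$ is known up to an intercept.

Replacing $T_j$ by $\alpha_jT_j+c_j$ with $\alpha_j\neq0$ gives another model for $P$, with coefficients $\beta_{ij}/(\alpha_i\alpha_j)$ and tilted base measures. We call this *rescaling*.

Write $\beta_j$ for the $j$th column of $B$, and put $J=B+B^\top$, with columns $J_j$. A node is *multi-parent* if it has at least two parents, and *Gaussian* if $b_j$ is quadratic. A statistic has a *continuous part* if its law is not purely atomic. Zero-inflated continuous variables are thus included.

One ambiguity is always present. It is the two-variable phenomenon noted by Song, Park and Park (2026).

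**Proposition 1.** *Suppose that $i$ is a source and is the only parent of $k$. Then $P$ has a model on the DAG obtained by reversing $i\to k$, with the same statistics, the same $J$, and the same conditionals at all other nodes.*

We call a sequence of such reversals a *re-rooting*. The nodes that are not multi-parent and have no multi-parent ancestor form a forest, and re-rooting moves the roots of its trees. It preserves the skeleton, the multi-parent nodes and their parent sets. These reversals are a special case of the covered edge reversals of Chickering (1995), and the resulting classes can be far smaller. A complete DAG has $p!$ Markov equivalent DAGs but only two re-rootings.

Our first result allows Gaussian nodes and places no condition on $B$. Primes refer to a second model.

**Theorem 1.** *Suppose that two models have the same law and that all their statistics have a continuous part.*

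*(a) The models have the same isolated nodes. At every other node, $T_k'$ is almost surely a nonconstant affine function of $T_k$.*

*(b) Rescale so that $T_k'=T_k$ at these nodes. For every non-Gaussian multi-parent node $r$ of either model, the other model has a non-Gaussian multi-parent node whose coefficient vector is parallel to that of $r$.*

The proof uses only conditional odds ratios. The theorem therefore remains true if the two laws differ by a positive factor $\prod_jw_j(x_j)$, as when different sites select observations on individual variables.

Theorem 1 determines the linear predictors. It remains to decide which node each predictor belongs to.

**Definition 1 (Twins).** Let $r$ be multi-parent and let $j\neq r$ be an ancestor of $r$. The pair $(j,r)$ is a *diamond* if, in the subgraph induced by $r$ and its ancestors,

- the neighbors of $j$ are exactly the parents of $r$, and
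- no child of $j$ is multi-parent.

A diamond is a *twin pair* if $(J_{ij})_{i\in\mathrm{PA}_r}$ is parallel to $(\beta_{ir})_{i\in\mathrm{PA}_r}$. The matrix $B$ is *twin-free* if none of its re-rootings has a twin pair.

For example, $j\to1\to r$ and $j\to2\to r$ form a twin pair when $\beta_{j1}\beta_{2r}=\beta_{j2}\beta_{1r}$. We use the following analogue of the non-Gaussianity assumption of Shimizu et al. (2006).

**(C)** Every statistic has a continuous part, and no multi-parent node is Gaussian.

**Theorem 2.** *For a matrix $B$ with DAG $\mathcal G$, the following are equivalent.*

*(i) $B$ is twin-free.*

*(ii) Whenever a model with matrix $B$ and a second model both satisfy (C) and have the same law, the DAG of the second model is a re-rooting of $\mathcal G$.*

Every diamond contains a chordless four-cycle and a node with exactly one parent. If the skeleton has no chordless four-cycle, Theorem 2 therefore applies to all coefficient values, including unfaithful ones. If no node has exactly one parent, the DAG is determined outright for all coefficient values. Once the DAG is known, so are its statistics and coefficients, up to rescaling (Section S1).

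For counts, we replace non-Gaussianity by a condition on the variance function.

**(D)** Every parent of a multi-parent node has a statistic that is unbounded or has a continuous part. For every multi-parent node $r$, the set $\Theta_r=\{\theta:b_r(\theta)<\infty\}$ is open, and $b_r''$ tends to $0$ or $\infty$ at each infinite end of $\Theta_r$.

The condition on $b_r$ holds for the Poisson, negative binomial and Gamma families, and for every bounded statistic.

**Theorem 3.** *Suppose that two models satisfy (D) and have the same law. Then $\mathcal G'$ is a re-rooting of $\mathcal G$ under either of the following conditions on the first model.*

*(i) No chordless four-cycle contains a collider $c\to r\leftarrow s$ in which $c$ has at most one parent.*

*(ii) No two parents of a node are conditionally independent given that node alone.*

Condition (i) concerns only the graph. Condition (ii) is a small part of faithfulness.

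**Remark 1.** Some restrictions of the kind in (C) and (D) are needed, even for complete DAGs on three nodes.

- A nonsingular Gaussian law has a model for every ordering.
- So does any positive law on $\{0,1\}^3$ with no three-way interaction. Binary parents therefore cannot be allowed in general.
- On $\mathbb Z^3$, let $p(x)\propto\exp\{-(3x_1^2+x_2^2+x_3^2)/2-x_1x_2-x_1x_3-x_2x_3/2\}$. Summing over $x_3$ leaves $e^{-x_1x_2/2}$ times functions of single variables. Hence there is a complete model with sink $3$ and, by symmetry, one with sink $2$. No node is Gaussian, but the variance condition in (D) fails.

## 3 Distributed DAG learning

In this section and the next, $T_j(x)=x$ and $|X_j|\le1$, while the base measures remain unknown. Let $d\ge2$ bound the number of neighbors of a node. Let $\beta_{\min}$ and $\beta_{\max}$ bound the absolute values of the nonzero coefficients, and put $\lambda=d\beta_{\max}$.

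### 3.1 Local losses and a linearity test

The data are i.i.d. and stored on $K$ machines. Machine $k$ splits its $n_k$ observations into $\lfloor n_k/2\rfloor$ disjoint pairs. Denote all the pairs by $(x_h,x_h')$, $h=1,\dots,N$.

Comparing a pair with the pair obtained by exchanging its $j$th coordinates eliminates $\nu_j$. This device is due to Liang and Qin (2000), and Yang, Ning and Liu (2018) used it for undirected graphs. For $j\in S\subset[p]$, define the features

$$\phi_{a,\alpha}(x,x')=(x_j^a-x_j'^{\,a})(x^\alpha-x'^{\,\alpha}).$$

Here $a\ge1$, the monomial $x^\alpha$ is nonconstant and involves at most $d-1$ variables of $S\setminus\{j\}$, and $a+|\alpha|\le q$. The features with $a=|\alpha|=1$ are called *linear*. The loss

$$\ell_j(\theta)=\frac1N\sum_{h=1}^N\log\{1+\exp(-\langle\theta,\phi(x_h,x_h')\rangle)\} \tag{3}$$

is convex and is a sum of local losses.

> **Algorithm 1.** $\mathrm{Test}(j,S)$, with tuning parameters $q,H,\tau,\epsilon_0$.
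>
> 1. Minimize (3) over the linear features subject to $\|\gamma\|_1\le\lambda$, obtaining $\widehat\gamma$.
> 2. Minimize (3) over all features subject to $\|\theta\|_1\le H$, obtaining $\widehat\theta$.
> 3. Pass if $\ell_j(\widehat\gamma)\le\ell_j(\widehat\theta)+\tau$. In that case, return $\Gamma_j=\{i:|\widehat\gamma_i|>\beta_{\min}/2\}$.

Both programs are solved to accuracy $\epsilon_0$ by the Frank–Wolfe method, with the machines reporting only local gradients and loss values. Sparse logistic regression on monomials has been used to learn Markov random fields (Klivans and Meka, 2017; Wu, Sanghavi and Dimakis, 2019).

### 3.2 Structure estimation

Like the curvature criteria of Rolland et al. (2022) and Song, Park and Park (2026), the test is meant to find sinks. In our model, however, it also passes for any node that is the only parent of each of its children. Removing such a node can take the remaining variables out of the model class. We therefore certify a removal by checking that it makes a neighbor pass the test.

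> **Algorithm 2.** Start with $A=[p]$, and repeat until $A$ is empty.
>
> 1. Run $\mathrm{Test}(j,A)$ for all $j\in A$. Let $\mathcal L$ be the set of nodes that pass.
> 2. If some $j\in\mathcal L$ has $|\Gamma_j|\le1$, set $R=\{j\}$.
> 3. Otherwise, find $m\in A$ and a nonempty $R\subset\{j\in\mathcal L:m\in\Gamma_j\}$ such that $j\notin\Gamma_{j'}$ for all $j,j'\in R$ and $\mathrm{Test}(m,A\setminus R)$ passes. Stop if there is no such pair.
> 4. Assign the parent set $\Gamma_j$ to each $j\in R$, and replace $A$ by $A\setminus R$.

## 4 Theoretical guarantees

We make the following assumptions.

**(A1)** Every node has at most $d$ neighbors, and $\beta_{\min}\le|\beta_{ij}|\le\beta_{\max}$ on every edge.

**(A2)** For every $j$, we have $T_j(x)=x$, $|X_j|\le1$, and $P(X_j\in I)\le M(|I|+\delta)$ for every interval $I$.

**(A3)** For every diamond $(j,r)$ of every re-rooting, $\inf_{s\in\mathbb R}\max_{i\in\mathrm{PA}_r}|J_{ij}-s\beta_{ir}|\ge\rho$.

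Assumption (A2) holds if the marginal densities are bounded by $M$, with no smoothness required. It also admits ordinal variables whose mass is spread over sufficiently many levels. Assumption (A3) holds for some $\rho>0$ exactly when $B$ is twin-free. It is vacuous if the skeleton has no chordless four-cycle.

**Theorem 4.** *Fix $d,\beta_{\min},\beta_{\max},M$ and $\rho$. There are constants $\delta,C>0$ and tuning parameters $q,H,\tau,\epsilon_0$, depending only on these five numbers, with the following property. For every $p\geq2$, every model satisfying (A1)–(A3) and every $\epsilon\in(0,1)$, if*

$$N\ge C\log(p/\epsilon),$$

*then with probability at least $1-\epsilon$, Algorithm 2 returns a re-rooting of $\mathcal G$ using at most $Cp$ rounds of communication and $CNp^{d+1}$ arithmetic operations.*

If every machine holds at least two observations, then $N\ge n/3$, where $n=\sum_kn_k$. The guarantee is thus independent of how the data are divided.

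The order $\log p$ cannot be improved. The $\binom p2$ skeletons with one edge, equipped with uniform base measures, give laws at bounded Kullback–Leibler divergence from each other. Fano's inequality then requires $n\gtrsim\log p$.

## 5 Discussion

We have shown that GLDAGs remain learnable without knowledge of their families. Under (C), the only obstructions are the choice of roots and twin pairs. The same structure gives a polynomial-time algorithm with the optimal dependence of the sample size on $p$.

The constants in Theorem 4 come from a compactness argument and are not explicit, and the exponent of the running time grows with $d$. The algorithm assumes bounded variables with known statistics, although Theorems 1–3 do not. For counts, our conditions are sufficient but not known to be necessary. Hidden confounders and vector-valued statistics are not treated, and we report no numerical experiments.

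## Supplementary material

### S1 Preliminaries

The law (2) is equivalent to $\bigotimes_j\nu_j$, and hence to the product of its marginals. "Almost everywhere" refers to this product, with independent copies of coordinates when needed. If $A$ is *ancestral*, meaning closed under taking parents, then $X_A$ follows the model restricted to $A$.

Let $L$ be the log-density of $P$ with respect to the product of its marginals. For $i\ne k$, with the other coordinates fixed at $z$, put

$$D_{ik}L=L(x_i,x_k,z)-L(\tilde x_i,x_k,z)-L(x_i,\tilde x_k,z)+L(\tilde x_i,\tilde x_k,z).$$

Write $\Delta T_i=T_i(x_i)-T_i(\tilde x_i)$, and let $\mathcal K_{ik}$ be the set of common children of $i$ and $k$. Terms that do not involve both coordinates cancel, so

$$D_{ik}L=J_{ik}\,\Delta T_i\,\Delta T_k-\sum_{r\in\mathcal K_{ik}}D_{ik}\,b_r(\eta_r). \tag{S1}$$

The left side depends only on $P$.

Call an edge *plain* if its endpoints have no common child. Every non-isolated node lies on a plain edge: take the edge to its last child in a topological order, or any edge if the node is a sink. On a plain edge, (S1) does not vanish identically. Thus $k$ is isolated exactly when all $D_{ik}L$ vanish, and this is a property of $P$.

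If $c\,\Delta T_i\Delta T_k=c'\Delta T_i'\Delta T_k'$ a.e. with $c\ne0$, then fixing $x_i,\tilde x_i,\tilde x_k$ shows that $T_k'$ is a nonconstant affine function of $T_k$. Every edge $i\to j$ is plain in the subgraph induced by $j$ and its ancestors. Hence $P$ and $\mathcal G$ determine the coefficients and the statistics of non-isolated nodes, up to rescaling.

Let $I_j$ be the interior of the convex hull of the support of $T_j$. The set $\{t:b_r(\beta_r^\top t)<\infty\}$ is convex and has full measure, so it contains $\prod_jI_j$. A cumulant function is analytic in the interior of its domain, so $b_r(\beta_r^\top t)$ is analytic on this box. The same argument applies to almost every section of the box.

**Lemma 1.** *Let $\mu_1,\dots,\mu_m$ be measures that each have a nonzero atomless part on the corresponding side of an open box. An analytic function on the box that vanishes $\bigotimes\mu_l$-a.e. vanishes identically.*

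*Proof.* For $m=1$, the function has uncountably many zeros. The general case follows by induction and Fubini's theorem. ∎

The next lemma is the standard separation of ridge functions; see Diaconis and Shahshahani (1984).

**Lemma 2.** *Let $v$ range over finitely many pairwise nonparallel vectors, and let each $h_v(v^\top t)$ be analytic on an open box. If $\partial_i\partial_k\sum_vh_v(v^\top t)$ is constant there, then $h_v$ is a polynomial whenever $v_iv_k\ne0$.*

*Proof.* Fix such a $v$. For each other vector $w$, differentiate along a vector $e$ with $w^\top e=0$ and $v^\top e=1$. Differentiate once more along any $e$ with $v^\top e=1$. Only $v_iv_k$ times a derivative of $h_v$ remains, and it equals zero. ∎

**Lemma 3.** *Let $b_1,\dots,b_m$ be cumulant functions of nonconstant statistics, and let $s_r\ne0$. If $\sum_rb_r(s_ru)$ is a polynomial on an open interval, then every $b_r$ is quadratic.*

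*Proof.* Take $u_0$ in the interval. Let $Y_r$ be independent, with the law of the $r$th statistic under the tilt $s_ru_0$. The cumulant generating function of $\sum_rs_rY_r$ is a polynomial near zero, so its characteristic function is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), any such law is normal. By the theorem of Cramér (1936), independent summands of a normal variable are normal. ∎

### S2 Proof of Theorem 1

**Part (a).** Isolated nodes were treated in Section S1. Let $k$ be non-isolated, and choose $i$ such that $\{i,k\}$ is a plain edge of $\mathcal G'$. Fix the other coordinates at a typical value $z$, and put

$$\Phi(s,y)=J_{ik}sy-\sum_{r\in\mathcal K_{ik}}b_r(\beta_{ir}s+\beta_{kr}y+w_r),$$

where $w_r$ is the contribution of $z$ to $\eta_r$ in the first model. Applying (S1) in both models gives

$$J'_{ik}\,\Delta T_i'\,\Delta T_k'=D_{ik}\Phi(T_i,T_k)\quad\text{a.e.} \tag{S2}$$

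Fix typical $x_i,\tilde x_i,\tilde x_k$ with $\Delta T_i'\ne0$. Then (S2) gives $T_k'=g(T_k)$ a.s. for a function $g$ that is analytic on $I_k$. Since cumulant functions are continuous on their domains, $g$ is also continuous at any endpoint of $I_k$ that is an atom.

Likewise, $T_i'=f(T_i)$ with $f$ analytic on $I_i$. The function $f$ is not constant on $I_i$, because $T_i'$ has a continuous part. By Lemma 1, (S2) holds identically in the interior. Differentiating it gives

$$J'_{ik}f'(s)g'(y)=J_{ik}-\sum_{r\in\mathcal K_{ik}}\beta_{ir}\beta_{kr}\,b_r''(\beta_{ir}s+\beta_{kr}y+w_r).$$

The operator

$$(\partial_s-\partial_y)\prod_{r\in\mathcal K_{ik}}(\beta_{kr}\partial_s-\beta_{ir}\partial_y)$$

annihilates the right side. It is homogeneous of some order $m$, and its coefficient of $\partial_y^m$ is nonzero. Apply it to the left side and evaluate at a point $s_0$ with $f'(s_0)\ne0$. This shows that $g'$ solves a linear differential equation of order $m$ with constant coefficients. Hence $g$ extends to an entire function.

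Exchanging the models gives $T_k=h(T_k')$ a.s., with $h$ entire. Thus $h(g(y))=y$ for uncountably many $y$, and so throughout $\mathbb C$. An injective entire function is affine, which proves (a).

**Part (b).** Work on the box of the non-isolated nodes. Let

$$\Psi(t)=\sum_rb_r(\beta_r^\top t)-\sum_rb_r'(\beta_r'^{\top}t),$$

where each sum runs over the multi-parent nodes of the corresponding model, and $b_r'$ denotes the cumulant function in the second model. By (S1) and Lemma 1, $\partial_i\partial_k\Psi=J_{ik}-J'_{ik}$ for all $i\ne k$.

Group parallel coefficient vectors to write $\Psi=\sum_vh_v(v^\top t)$. Each $v$ has at least two nonzero entries, so each $h_v$ is a polynomial by Lemma 2.

Suppose that the second model has no non-Gaussian node in direction $v$. Its contribution to $h_v$ is then a polynomial, and so is the contribution of the first model. By Lemma 3, all nodes of the first model in direction $v$ are Gaussian. The same holds with the models exchanged. ∎

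### S3 Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Put $\beta=\beta_{ik}$ and normalize $\nu_i$. The factors of $i$ and $k$ in (2) multiply to

$$e^{\beta T_iT_k}\,\tilde\nu_i(dx_i)\,\nu_k(dx_k),\qquad \tilde\nu_i=e^{-b_k(\beta T_i)}\nu_i.$$

Let $\tilde b_i$ be the cumulant function of $T_i$ under $\tilde\nu_i$. Then $X_k$ has law $e^{\tilde b_i(\beta T_k)}\nu_k$, and the conditional law of $X_i$ given $X_k$ is the tilt of $\tilde\nu_i$ by $\beta T_k$. The other factors are unchanged. The new graph is acyclic because $k$ is a source in it. ∎

Re-rooting is an equivalence relation, and it preserves (C) and (D). We use the following step repeatedly.

**Reduction.** Suppose that $j$ is a sink of $\mathcal G'$, has the same neighbors in $\mathcal G$, and has no multi-parent child in $\mathcal G$. Suppose also that, in $\mathcal G$, it has either no child or just one neighbor. After at most one reversal in $\mathcal G$, the node $j$ is a sink of both graphs, with the same parents. Deleting it leaves two models with the same law. Any re-rooting of the smaller graph extends to the larger graph, so we may conclude by induction on $p$.

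**Proof of Theorem 2, (i) implies (ii).** Rescale as in Theorem 1, and let $j$ be a sink of $\mathcal G'$. By Theorem 1(b), $j$ has no multi-parent child in $\mathcal G$. Equation (S1) in the two models then gives $J_j=J_j'=\beta_j'$.

Suppose that $j$ has a child and at least two neighbors in $\mathcal G$. Then $j$ is multi-parent in $\mathcal G'$. By Theorem 1(b), some multi-parent node $r$ of $\mathcal G$ has $\beta_r$ parallel to $J_j$. The parents of $r$ are the neighbors of $j$, and they include a child of $j$. Hence $(j,r)$ is a twin pair, contrary to (i).

The reduction therefore applies. Re-rooting and deleting a sink preserve twin-freeness, so the induction goes through.

**Proof of Theorem 2, (ii) implies (i).** Suppose that $B$ is not twin-free. By Proposition 1, we may re-root and assume that $(j,r)$ is a twin pair of $B$ itself. Thus $J_{ij}=\sigma\beta_{ir}$ for $i\in\mathrm{PA}_r$, with $\sigma\ne0$.

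Let $A$ consist of $r$ and its ancestors. Take identity statistics, and let $\nu_i$ be uniform on $[-1,1]$ for every $i\ne r$. Put

$$\tilde\nu_j(dx)=\exp\Big\{-\sum_{c\in A:\,j\to c}b_c(\beta_{jc}x)\Big\}\nu_j(dx),$$

and let $\nu_r$ be the image of $\tilde\nu_j$ under $x\mapsto\sigma x$. All base measures have densities on bounded intervals, so (C) holds.

In the law of $X_A$, the factors involving $x_j$ or $x_r$ are

$$e^{\sigma x_j\eta_r}\,\tilde\nu_j(dx_j)\;e^{x_r\eta_r}\,\nu_r(dx_r),$$

and $\eta_r$ involves neither variable. This law is invariant under exchanging $\sigma X_j$ and $X_r$. Exchanging the labels $j$ and $r$ within $A$, and rescaling, therefore gives another model for $X_A$. Keeping the conditionals outside $A$ gives a second model for $P$ that satisfies (C).

In the new DAG, $j$ is multi-parent, and one of its parents was formerly its child. This DAG is not a re-rooting of $\mathcal G$. ∎

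### S4 Proof of Theorem 3

**Lemma 4.** *Under (D), if $i$ and $k$ have a common child, there is no measurable $g$ such that $D_{ik}L=\Delta T_i\,\{g(x_k)-g(\tilde x_k)\}$ a.e.*

*Proof.* Suppose that $g$ exists. Fix the other coordinates at a typical value, and choose three typical values of $x_i$ whose statistics are $s_1<s_2<s_3$. For $r\in\mathcal K_{ik}$, let $u_r(y)>0$ be the second divided difference of

$$s\mapsto b_r(\beta_{ir}s+\beta_{kr}y+w_r)$$

at these points. Divided differences of this order annihilate affine functions of $s$. Hence (S1) implies that $\sum_ru_r(T_k)$ is almost surely a constant in $(0,\infty)$.

Let $O$ be the open interval of $y$ on which all the arguments lie in the corresponding sets $\Theta_r$. If $T_k$ has a continuous part, the sum is constant throughout $O$ by analyticity. Otherwise $T_k$ is unbounded. In either case, we can let $y$ tend to an endpoint of $O$ through values at which the sum equals that constant.

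If the endpoint is infinite, $u_r(y)$ is a fixed positive multiple of an average of $b_r''$ over an interval moving to infinity. Each $u_r$ then tends to $0$ or $\infty$, which is impossible.

If the endpoint is finite, then for some $r$ the argument at $s_1$ or $s_3$ approaches a finite endpoint of $\Theta_r$. There $b_r\to\infty$, by Fatou's lemma and the openness of $\Theta_r$. The value at $s_2$ stays bounded, and the remaining value is bounded below. Thus $u_r\to\infty$, which is again impossible. ∎

**Lemma 5.** *Under the hypotheses of Theorem 3, a sink $j$ of either graph has the same neighbors in the other graph, and has no multi-parent child there.*

*Proof.* Say that $j$ is a sink of $\mathcal G'$. We may assume it is not isolated. For every $k$, we have $D_{jk}L=J'_{jk}\Delta T_j'\Delta T_k'$. Taking a plain edge of $\mathcal G$ at $j$ shows that $T_j'$ is affine in $T_j$. By Lemma 4, $j$ has no common child with any node in $\mathcal G$. Hence $D_{jk}L=J_{jk}\Delta T_j\Delta T_k$, and the neighbors agree. ∎

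**Proof under (i).** Let $j$ be a sink of $\mathcal G'$. Suppose that, in $\mathcal G$, it has a child $c$ and another neighbor $s$. By Lemma 5, $j$ is the only parent of $c$, and $s$ is either a parent of $j$ or a child with no other parent. Thus $c$ and $s$ are nonadjacent in $\mathcal G$.

They have the common child $j$ in $\mathcal G'$, so $D_{cs}L\not\equiv0$ by Lemma 4. By (S1), they have a common child $r$ in $\mathcal G$. This node is not a child of $j$, since it is multi-parent. It is not a parent of $j$, by acyclicity. Hence $j,c,r,s$ is a four-cycle excluded by (i).

The reduction therefore applies. Condition (i) is preserved by re-rooting and by deleting a sink.

**Proof under (ii).** Let $j$ be a sink of $\mathcal G$. Suppose that, in $\mathcal G'$, it has a child $c$ and another neighbor $s$. As above, $j$ is the only parent of $c$ in $\mathcal G'$, and $s$ is not a descendant of $c$. Thus $X_c$ and $X_s$ are independent given $X_j$. Both are parents of $j$ in $\mathcal G$, contradicting (ii). The reduction applies with the two graphs exchanged. ∎

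### S5 Proof of Theorem 4

Below, $c$ and $C$ denote positive constants depending only on $d,\beta_{\min},\beta_{\max},M,\rho$.

Assumptions (A1)–(A3) hold for every re-rooting. In Steps 1–4, fix any re-rooting and any ancestral set $A$ of it. All graph notions, and the columns of $J$, are restricted to $A$.

Call a node a *leaf* if it has no multi-parent child. A *query* is a pair $(m,R)$, where $R$ is a possibly empty set of pairwise nonadjacent leaves, each adjacent to $m$ and each having at least two neighbors. The query corresponds to $\mathrm{Test}(m,A\setminus R)$.

**Step 1: Comparison with product measures.** Normalize the base measures to be probabilities. Then $b_i(0)=0$, each $b_i$ is $1$-Lipschitz, and $|\eta_i|\le\lambda$. Every exponential factor in (2) therefore lies in $[e^{-2\lambda},e^{2\lambda}]$. In particular, $\nu_i$ and the marginal law $P_i$ are within a factor $e^{2\lambda}$ of each other.

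At most $|U|(d+1)$ factors involve the coordinates in a set $U\subset A$. For sets $U$ of bounded size, it follows that

$$\operatorname{Law}(X_U\mid X_{A\setminus U})\ \ge\ c\bigotimes_{i\in U}P_i. \tag{S3}$$

By averaging, this remains true when we condition on fewer variables.

**Step 2: The conditional law in a query.** For a leaf $j$, the factors involving $x_j$ are proportional to $e^{x_jJ_j^\top x}\,\tilde\nu_j(dx_j)$, where

$$\tilde\nu_j(dx_j)\propto\exp\Big\{-\sum_{i\in A:\,j\to i}b_i(\beta_{ji}x_j)\Big\}\nu_j(dx_j).$$

Normalize $\tilde\nu_j$, and let $\tilde b_j$ be its cumulant function. Note that $\tilde\nu_j\le CP_j$.

No factor involves two coordinates of $R$. Integrating out $X_R$ thus produces $\prod_{j\in R}\exp\tilde b_j(J_j^\top x)$. When $j$ is a sink, its term cancels $\exp\{-b_j(\beta_j^\top x)\}$.

Let $R^\circ$ be the set of non-sinks in $R$. Let $\mathcal K$ be the set of multi-parent children of $m$, excluding those that are sinks in $R$. Apart from a function of $x_m$ alone, the terms involving $x_m$ in the log-density of $X_{A\setminus R}$ sum to

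$$F(x)=x_m\sum_{i\in A\setminus R}J_{im}x_i-\sum_{r\in\mathcal K}b_r(\beta_r^\top x)+\sum_{j\in R^\circ}\tilde b_j(J_j^\top x). \tag{S4}$$

There are at most $2d$ nonlinear terms. Each involves between $2$ and $d$ coordinates, one of which is $x_m$. Call the query *null* if $\mathcal K=R^\circ=\emptyset$.

The log-likelihood ratio of a pair to the pair with its $m$th coordinates exchanged is

$$\Lambda(x,x')=F(x)+F(x')-F(x_m',x_{-m})-F(x_m,x'_{-m}),$$

and $|\Lambda|\le C$. Put

$$f_\gamma(x,x')=(x_m-x_m')\sum_{i\in A\setminus R,\ i\ne m}\gamma_i(x_i-x_i').$$

For a null query, $\Lambda=f_{\gamma^*}$ with $\gamma_i^*=J_{im}$, and $\|\gamma^*\|_1\le\lambda$.

**Step 3: Uniform separation.** We claim that there are $\delta,\kappa>0$ such that every non-null query satisfies

$$\inf_{\|\gamma\|_1\le\lambda}\mathbb E(\Lambda-f_\gamma)^2\ge\kappa. \tag{S5}$$

Suppose not. Take a sequence of models, non-null queries and vectors $\gamma$ along which both $\delta$ and the expectation tend to zero. The dimension may vary along the sequence.

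Let $U$ be the set of coordinates in (S4), which has bounded size. Condition on the other coordinates of both observations in $A\setminus R$, and apply (S3). For some $w$ with $|w|\le2\lambda$, the integral of

$$\Big[\Lambda-(x_m-x_m')\Big\{w+\sum_{i\in U\setminus\{m\}}\gamma_i(x_i-x_i')\Big\}\Big]^2 \tag{S6}$$

against two copies of $\bigotimes_{i\in U}P_i$ tends to zero.

Relabel $U$ and pass to a subsequence with the following properties:

- The number, signs and supports of the terms in (S4) are fixed.
- Their coefficients converge, as do $w$ and $(\gamma_i)_{i\in U\setminus\{m\}}$.
- The measures $P_i$, $\nu_r$ and $\tilde\nu_j$ involved converge weakly.

By (A2) and Steps 1 and 2, all the limiting measures have bounded densities on $[-1,1]$. The cumulant functions converge pointwise and are $1$-Lipschitz, so they converge uniformly on compact sets. In the limit, (S6) therefore has integral zero. By Lemma 1, the expression in brackets vanishes on an open box. Differentiating in $x_m$ and $x_i$ shows that $\partial_m\partial_iF$ is constant for every $i\ne m$.

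We now find a direction in which all nonlinear terms of the limiting $F$ have the same sign. If $R^\circ$ is empty, any $\beta_r$ with $r\in\mathcal K$ will do.

Otherwise, take $j\in R^\circ$ and consider any $r\in\mathcal K$. If $\beta_r$ and $J_j$ have different supports, their limits are not parallel, since nonzero coefficients have absolute value at least $\beta_{\min}$. If the supports agree, then a child of $j$ is a parent of $r$, and $(j,r)$ is a diamond. By (A3), the limits are again not parallel. Thus only terms with a plus sign occur in the limiting direction of $J_j$.

In both cases, the chosen direction has nonzero entries at $m$ and at some $i\neq m$. By Lemma 2, the terms in that direction sum to a polynomial. By Lemma 3, their limiting base measures are normal. This is impossible for nondegenerate laws on $[-1,1]$, which proves (S5).

Decrease $\delta$ so that $\delta\le1/(4M)$. Every interval of length $1/(4M)$ then has marginal probability at most $1/2$, so $\operatorname{Var}(X_i)\ge c$ for all $i$. Apply (S3) with $U=\{m,i\}$. Under the product measure, $X_i-X_i'$ has mean zero and is independent of $X_m-X_m'$. For any $\gamma,\gamma^*$, this gives

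$$\mathbb E(f_\gamma-f_{\gamma^*})^2\ge c\,\|\gamma-\gamma^*\|_\infty^2. \tag{S7}$$

**Step 4: Correctness of the tests.** Let $f$ be a function of the two observations on $A\setminus R$ that changes sign when their $m$th coordinates are exchanged. Put $\bar\ell(f)=\mathbb E\log(1+e^{-f})$.

Given the unordered set consisting of a pair and its exchanged version, the observed version has probability $1/(1+e^{-\Lambda})$. Hence $\bar\ell(f)-\bar\ell(\Lambda)$ is the expected Kullback–Leibler divergence between Bernoulli laws with logits $\Lambda$ and $f$. It is always nonnegative. When $|f|\le4\lambda$, it is at least $c\,\mathbb E(f-\Lambda)^2$.

By (S5), there is a constant $g>0$ such that, for every non-null query,

$$\bar\ell(f_\gamma)\ge\bar\ell(\Lambda)+g\qquad\text{whenever }\|\gamma\|_1\le\lambda. \tag{S8}$$

The cumulant functions in (S4) vanish at zero and are $1$-Lipschitz on $[-\lambda,\lambda]$. Their Bernstein polynomials therefore approximate them uniformly, with degree and coefficients bounded in terms of $\lambda$ and the accuracy. We can thus choose constants $q\ge2$ and $H\ge\lambda$ such that $F$ is within $g/16$ of a polynomial of degree at most $q$ with coefficient $\ell_1$-norm at most $H$. Each monomial of this polynomial that contains $x_m$ involves at most $d-1$ other variables.

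Consequently, some combination $f$ of the features, with coefficient norm at most $H$, has $|f-\Lambda|\le g/4$. Since the loss is $1$-Lipschitz,

$$\bar\ell(f)\le\bar\ell(\Lambda)+g/4. \tag{S9}$$

For each node, the features used for any set $S$ belong to one collection of at most $Cp^{d-1}$ features, each bounded by $4$. We use the standard bound for Lipschitz losses on $\ell_1$-balls, which follows from Rademacher contraction and bounded differences (Bartlett and Mendelson, 2002). Together with a union bound over nodes, it shows that, with probability at least $1-\epsilon$,

$$\max_{j}\ \sup_{\|\theta\|_1\le H}\big|\ell_j(\theta)-\mathbb E\ell_j(\theta)\big|\le C\sqrt{\frac{\log(p/\epsilon)}N}. \tag{S10}$$

This single event covers all sets $S$, including those chosen from the data.

Set $\tau=g/2$ and take a constant $\epsilon_0<g/12$. Take $N$ large enough that the right side of (S10) is at most $\epsilon_0$.

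- For a null query, $\ell_m(\widehat\gamma)\le\bar\ell(\Lambda)+2\epsilon_0$ and $\ell_m(\widehat\theta)\ge\bar\ell(\Lambda)-\epsilon_0$. The test passes.
- For a non-null query, (S8) and (S9) give $\ell_m(\widehat\gamma)-\ell_m(\widehat\theta)\ge3g/4-3\epsilon_0>\tau$. The test fails.

In the null case, the excess population loss of $\widehat\gamma$ is at most $3\epsilon_0$. By (S7), a sufficiently small $\epsilon_0$ ensures $\|\widehat\gamma-\gamma^*\|_\infty<\beta_{\min}/2$. The returned set is then exactly the set of neighbors of $m$ in $A\setminus R$.

**Step 5: Correctness of the search.** Work on the event (S10). We show by induction that there is a re-rooting in which $A$ is ancestral and every removed node has its assigned parents.

The query $(j,\emptyset)$ is null exactly when $j$ is a leaf. Hence $\mathcal L$ is the set of leaves, and each $\Gamma_j$ is the correct neighbor set.

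If line 2 applies, $j$ is either a sink or a source with a single child that has no other parent. In the latter case, one reversal makes it a sink. This reversal keeps $A$ ancestral and changes no parent set outside $A$.

Otherwise, every leaf has at least two neighbors, so every pair examined in line 3 is a query. A passing query is null, and its set $R$ therefore consists of sinks.

A passing query exists. Let $m$ be the last non-sink in a topological order, and let $R$ be the set of its children. They are all sinks, so they are pairwise nonadjacent leaves, and $(m,R)$ is null.

In both cases, line 4 removes sinks and assigns their correct parents. The induction continues until $A$ is empty.

**Step 6: Cost.** There are at most $p$ stages. Each uses at most $(2^d+1)p$ tests, which can be run in two parallel batches.

For a convex function with curvature constant $C_f$, the Frank–Wolfe method has error at most $2C_f/(t+2)$ after $t$ iterations (Jaggi, 2013). Here $C_f\le16H^2$, so a constant number of iterations suffices. Each iteration takes one round of communication and $O(Np^{d-1})$ operations per test. This gives $O(p)$ rounds and $O(Np^{d+1})$ operations in total. ∎
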